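# Searching AND/OR Graphs with Cycles in $O(m(\log\log m)^3)$ Expected Time for Real Costs of Quasi-Polynomial Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-first algorithms for AND/OR graphs with cycles close the nodes in order of cost, and therefore sort them. Recent shortest-path methods reduce this overhead to about $\sqrt{\log m}$ per arc. We reduce it exponentially further, provided the range of the costs is not too large.

Consider an explicitly given AND/OR graph under the sum-cost criterion, with $m$ arcs of positive real cost. Let $\rho$ be the optimal solution cost divided by the least arc cost. We give a randomized algorithm, which is always correct, that finds a minimal-cost solution graph in expected time $O(m(\log\log(m+\rho))^3)$. Costs are only added and compared. For quasi-polynomial $\rho$ the time is $O(m(\log\log m)^3)$, whereas best-first order can require $\Omega(m\log m)$ comparisons. The bound is new even for single-source shortest paths in directed graphs whose real weights have quasi-polynomial ratio.

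## 1 Introduction

An acyclic AND/OR graph can be evaluated in linear time, children before parents. With cycles there is no such fixed order, and the usual remedy is to let the costs supply one. Algorithm S1 of [Mahanti, Ghose and Sadhukhan 2003], like those of [Martelli and Montanari 1973] and [Knuth 1977], repeatedly closes a cheapest eligible node. Mahanti et al. make this best-first principle the basis of their treatment of cycles, and they criticize other algorithms for departing from it.

This paper asks how much of the cost order is really needed. Ideally, cycles would cost almost nothing beyond the linear time of the acyclic case. We show that this is so up to a polynomial in $\log\log m$, for costs of quasi-polynomial range.

Our contributions are as follows. Costs are real numbers accessed only by addition and comparison, and the sum-cost criterion is used throughout.

1. We present a randomized algorithm, LA (for "look ahead"). Given a graph with $m$ arcs, least arc cost $\delta>0$ and a solvable start node $s$, it finds a minimal-cost solution graph in expected time
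$$O\big(m(\log\log(m+\rho))^3\big),\qquad \rho=h^*(s)/\delta$$
(Theorem 4.2). Every best-first algorithm needs $\Omega(m\log m)$ comparisons on some graphs with $\rho=O(m)$ (Lemma 2.1).

2. We obtain single-source shortest paths in directed graphs with non-negative real weights in expected time $O(m(\log\log(m+r))^3)$, where $r$ is the ratio of the largest weight to the least positive one (Corollary 4.1). On sparse graphs this improves the known bounds, of order roughly $m\sqrt{\log m}$, whenever $\log\log r=o((\log m)^{1/6})$.

Unlike the earlier bounds, ours depend on the range of the costs and use randomization. Like S1, the algorithm works on a fully given graph and uses no heuristic.

## 2 Definitions and Previous Work

### 2.1 Definitions

An *AND/OR graph* is a finite directed graph, possibly cyclic, with a start node $s$. Each internal node is an AND node or an OR node. Each leaf is terminal or nonterminal. There are $m\ge4$ arcs and no isolated nodes. An arc from a parent $u$ to a child $v$ has real cost $c(u,v)>0$, and $\delta$ is the least arc cost.

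A *solution graph* below $u$ is an acyclic subgraph rooted at $u$ whose leaves are terminal. It contains one outgoing arc of each of its OR nodes and all outgoing arcs of each of its AND nodes. In it a leaf costs $0$, and an internal node costs the sum, over its outgoing arcs, of the arc cost plus the cost of the child.

Let $h^*(u)$ be the least cost of a solution graph below $u$, or $\infty$ if there is none. It is known [Knuth 1977; Mahanti et al. 2003, Section 4] that, even with cycles,
$$h^*(u)=\min_v\,\big(c(u,v)+h^*(v)\big)\ \ \text{(OR)},\qquad h^*(u)=\sum_v\big(c(u,v)+h^*(v)\big)\ \ \text{(AND)}.\tag{1}$$
The solvable nodes can be found in $O(m)$ time by propagating upwards from the terminal leaves.

We use the *comparison-addition model*. Real numbers can be added and compared in unit time, and cannot be rounded or inspected in any other way. Bookkeeping is done on a RAM with $O(\log m)$-bit words and random bits. Logarithms are to base 2.

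### 2.2 Algorithms for AND/OR Graphs

The best-first bottom-up algorithms extend the method of [Dijkstra 1959]. With Fibonacci heaps [Fredman and Tarjan 1987] they take $O(m+n\log n)$ time on $n$ nodes. Other algorithms for cyclic graphs are given in [Chakrabarti 1994; Jiménez and Torras 2000]. The closest earlier result is [arXiv:2612.50160], which extends the shortest-path algorithm of [Duan et al. 2026] to hyperpaths without improving its bound for graphs.

### 2.3 Algorithms for Shortest Paths

For directed graphs in the comparison-addition model, [Duan et al. 2025] obtained time $O(m\log^{2/3}n)$. Then [Duan et al. 2026] obtained $O(m\sqrt{\log n}+\sqrt{mn\log n\log\log n})$. For further refinements see [Grishin and Zabokritskiy 2026] and, for undirected graphs, [Kadria and Roditty 2026].

For *undirected* graphs with weight ratio $r$, [Pettie and Ramachandran 2005] obtained $O(m\,\alpha(m,n)+n\log\log r)$. We know of no comparable time bound for directed graphs, even when $r$ is polynomial. Integer priority queues give $O(m+n\log\log n)$ time [Thorup 2004], but they use the bits of the weights and lie outside this model.

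### 2.4 Motivation for the Present Work

**Lemma 2.1.** Suppose an algorithm always lists the nodes of cost below $h^*(s)$ in non-decreasing order of cost. Then it makes $\Omega(m\log m)$ comparisons in expectation on some graph with $\rho=O(m)$.

*Proof.* Let $s$ be an AND node with unit arcs to $p_1,\dots,p_k$. Give each $p_i$ one arc to a terminal leaf, with distinct costs in $[1,2]$. Then $m=2k$ and $\rho\le3k$. The listing distinguishes $k!$ orders, and a comparison has at most three outcomes. □

LA therefore locates each tentative cost only as accurately as necessary. It passes the costs down a hierarchy of intervals, and at each level it looks ahead from them along light arcs. The look-ahead either shows that a cost needs little more accuracy, or places it in a large group that descends as one item. Repeating the look-ahead at every level would be too expensive. The main task is to keep its results from one level to the next, in spite of cycles.

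Several ingredients come from earlier work.

- The intervals form a radix heap [Ahuja et al. 1990].
- Ordering a bucket by graph structure rather than by cost goes back to [Dinitz 1978; Thorup 1999; Hagerup 2000].
- Paying for one queue item with many nearby nodes is the central idea of [Duan et al. 2025, 2026].
- Cycles are contracted as in [Gabow 2000], and the search over weight thresholds resembles that of [Tarjan 1983].
- Lemma 4.7 adapts the heavy-path argument of [Sleator and Tarjan 1983].

## 3 Framework

### 3.1 Normal Form

We measure costs in units of $\delta$. Thus $2^i$ stands for $2^i\delta$, which is computed by doubling.

Replace each arc $(u,v)$ by a new OR node having a single arc, of cost $c(u,v)$, to a copy of $v$. Connect the copies of $v$ to $v$ by a binary tree of single-child OR nodes. Replace $u$ by a binary tree of nodes of its own type above its new children. All tree arcs cost $0$, and any node with one child is regarded as an OR node.

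Let $d$ be the natural extension of $h^*$ to the new nodes. It satisfies (1). The new graph has $n=O(m)$ nodes and the following properties.

- **(N1)** Each node has at most two children and at most two parents.
- **(N2)** Each arc costs $0$ or at least $1$, and the zero-cost arcs form no cycle.
- **(N3)** An AND node has two children, joined to it by zero-cost arcs. Each has $d\ge1$.

### 3.2 Intervals

A run of LA has a parameter $K=2^R$, $R\ge2$, and finds all values $d(v)<2^K$. Put $g=4R+5$.

**Definition 3.1.** Choose independent random bits $\beta_0,\dots,\beta_{K-1}$. The first *top interval* is $[0,1)$. It is followed, without gaps, by $1+\beta_i$ half-open top intervals of length $2^i$, for $i=0,\dots,K-1$. The *intervals* are these and all those obtained by repeated halving down to length $1$. An interval of length $2^i$ has *level* $i$. We write $U_I=\{v:d(v)\in I\}$.

The group of top intervals of length $2^i$ starts at $a_i=2^i+\sum_{t<i}\beta_t2^t$. Hence:

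- every top interval $[A,B)$ has $B\le2\max(A,1)$;
- the last top interval ends at or after $2^K$;
- all endpoints of level-$i$ intervals are congruent to $a_i$ modulo $2^i$;
- $\sum_I|U_I|\le nK$.

**Definition 3.2.** Put $\eta_i=8K^22^{i-g}$ for $i>g$, and $\eta_i=0$ otherwise. A number is *exposed* if, for some $i>g$, it is within $\eta_i$ of an endpoint of a level-$i$ interval.

**Lemma 3.1.** A fixed number is exposed with probability at most $1/K$.

*Proof.* The residue of $a_i$ modulo $2^i$ is uniform. Level $i>g$ therefore contributes at most $(2\eta_i+1)/2^i\le3/(4K^2)$. There are at most $K$ levels. □

Within one top interval, AND nodes behave like ordinary arcs.

**Definition 3.3.** The *edges* for a top interval $[A,B)$ run from children to parents.

- A child $y$ of an OR node $z$ gives an edge $y\to z$ of weight $c(z,y)$.
- If an AND node $z$ has children $y,y'$ with $d(y')<A$, there is an edge $y\to z$ of weight $d(y')$.

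By (1), every edge $y\to z$ has $d(z)\le d(y)+\text{weight}$. If both children of an AND node have $d\ge A$, then the node has $d\ge B$. All nodes with $d<A$ will be closed before $[A,B)$ is processed, so the edges are known by then.

### 3.3 Floors

Each unclosed node has an integer *floor* $\varphi(v)$ and an integer *stamp*. Write $u\preceq v$ if $\varphi(u)<\varphi(v)$, or if the floors are equal and the stamp of $u$ is at least that of $v$.

Initially all floors are $0$. The initial stamps are $1,\dots,n$, chosen by (N2) so that along a zero-cost arc the child has the larger stamp. We maintain the following condition.

- **(F)** If $y\to z$ is an edge between unclosed nodes, then its weight is at least $2^{\varphi(y)}$, or $y\preceq z$.

This condition allows the closing of $v$ to wait until the end of the level-$\varphi(v)$ interval containing $d(v)$. The look-ahead tries to raise floors.

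### 3.4 Clusters and Pointers

A *prefix* of a positive integer $j$ is a positive number obtained by setting some number of low-order bits of $j$ to zero. For example, the prefixes of $13$ are $8$, $12$ and $13$. We use one elementary fact.

- **(P)** If $p$ is a prefix of $j_0$ and $p\le j\le j_0$, then $p$ is a prefix of $j$, and $j$ and $j_0$ have the same prefixes below $p$.

An unclosed node is *idle* or *active*. The active nodes are partitioned into *clusters*. A cluster has a *threshold* $\theta$ exceeding the floors of its members, a distinguished member called its *top*, and a *list* of edges. It is *big* if it has at least $K$ members.

An edge out of a member is *useless* if its weight is at least $2^\theta$, or if its head is closed, has floor at least $\theta$, or belongs to the cluster.

Active nodes may have *pointers*, at most one each, to other active nodes. Writing $\theta(v)$ for the threshold of the cluster of $v$, we maintain four conditions.

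- **(C1)** A cluster has fewer than $K^2$ members and is strongly connected by edges of weight below $2^\theta$.
- **(C2)** Each member other than the top points to another member, and these pointers lead to the top. A pointer of the top leaves the cluster. The top of a big cluster has no pointer.
- **(C3)** A pointer $p\to w$ satisfies $\theta(w)\le\theta(p)$ and $d(w)\le d(p)+K2^{\theta(p)}$. It stands for an edge with head $w$, and distinct pointers stand for distinct edges. So at most two pointers enter a node.
- **(C4)** Every edge out of a member is useless, or is in the list, or is the edge for which the top's pointer stands.

There are two basic operations.

- To *activate* an idle node $v$, given a bound $j>\varphi(v)$, make it a one-node cluster whose list holds the edges out of $v$. Its threshold is the least prefix of $j$ that exceeds $\varphi(v)$.
- To *dissolve* a cluster, delete all pointers into or out of its members and make the members idle. If a deleted pointer came from the top of another cluster, return its edge to that cluster's list.

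### 3.5 Bundles and Keys

Some pointers are *solid*. They partition the unclosed nodes into trees, called *bundles*, in which solid pointers lead towards the root. A bundle has at most $4K$ nodes, and an idle node is a bundle by itself. The words *root*, *leaf* and *subtree* will refer to these trees.

An unclosed node has at most one *key*, which is an upper bound on its value $d$. A key is *bundled*, *solo* or *queued*. The key of a bundle is the least bundled key of its nodes, if any.

Intervals are visited recursively from left to right. Those on the recursion stack are *current*, and each has a *queue*. Unvisited top intervals and unvisited halves of current intervals are *pending*. Each pending interval has a *bucket*, which holds the solo keys that lie in it and the bundles whose keys lie in it. A bundle changes bucket whenever its key requires this. We maintain one further condition.

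- **(T)** A queued key of $v$ lies in the current interval of level $\varphi(v)$ and is in its queue. Any other key of $v$ lies in an interval of level at least $\varphi(v)$ that is pending, or whose bucket is being processed.

## 4 Algorithm LA

### 4.1 Algorithm LA

**LA1.** Make all nodes idle. Give each terminal leaf the bundled key $0$.

**LA2.** Call Visit on each top interval, from left to right.

**PROCEDURE Visit** (interval $I=[a,b)$ of level $i$)

**V1.** If the bucket of $I$ is empty, return. Otherwise make $I$ current.

**V2.** Call Look_Ahead($I$). This call is the *round* of $I$.

**V3.** Move to the queue of $I$ every solo key in its bucket whose node has floor $i$.

**V4.** If $i>0$, make the two halves of $I$ pending and distribute the bucket between them. Visit the left half, then the right half.

**V5.** While the queue of $I$ is not empty, do the following.

- Remove a $\preceq$-least node $v$, breaking ties by least key. Dissolve its cluster if it is active. Close $v$ with its key as its value.
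- Offer to each unclosed OR parent this value plus the arc cost. Offer to each AND parent whose other child is closed the sum of the two values.
- An offer $t$ to $z$ is ignored if it lies beyond the last top interval, or if $z$ has a key of at most $t$. Otherwise it becomes the key of $z$. It is queued if there is a current interval of level $\varphi(z)$ containing $t$, and bundled if not.

When Visit returns, $I$ is *completed*.

**PROCEDURE Look_Ahead** (interval $I=[a,b)$ of level $i$)

Put $j=i-g$, and use this bound in all activations. A bundled key is *near* if it is less than $b-\eta_i$. An active node is *stale* if its threshold exceeds $j$.

Initially no bundle is *marked*. When a marked bundle is divided, the parts stay marked, except that idle nodes are always unmarked. Repeat the first applicable step among L1, L2 and L3 until none applies.

**L1.** *The key of some bundle lies in $[b-\eta_i,b)$.* Make that key solo.

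**L2.** *An unmarked bundle $C$ has a near key.* Take the first applicable case.

- **(a)** $C$ is an idle node $v$. If $\varphi(v)\ge j$, make its key solo. Otherwise activate $v$ and mark $C$.
- **(b)** Some leaf has no near key. Follow the path from that leaf to the first node $w$ whose subtree contains a near key. Let $y$ hold the least bundled key in that subtree. If $y$ is stale, dissolve its cluster. Otherwise *cut* the pointer by which the path enters $w$, that is, make it non-solid.
- **(c)** Every leaf has a near key. If some leaf is stale, dissolve its cluster. Otherwise mark $C$.

**L3.** *A marked bundle $C$ has a near key and fewer than $K$ nodes, and its root $r$ is not the top of a big cluster.* Prefer the bundle resulting from the previous step, if it qualifies.

- **(a)** $r$ has no pointer, so it is the top of a cluster $X$. Discard useless edges from the front of the list of $X$.
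  - If the list becomes empty, *exhaust* $X$. That is, give all members the floor $\theta(r)$ and one new stamp larger than all earlier stamps, and dissolve $X$.
  - Otherwise remove the first edge, and let $w$ be its head. Dissolve the cluster of $w$ if $w$ is stale. Then activate $w$ if it is idle. Give $r$ a non-solid pointer to $w$, standing for this edge.
- **(b)** $r$ points to a node of $C$. Unite all clusters met by the resulting cycle of pointers, and concatenate their lists. Delete the pointer of $r$ and make $r$ the top.
- **(c)** $r$ points to a node $w$ of another bundle $C'$.
  - If $C'$ is unmarked, first reduce it to the path from $w$ to its root, by cutting all other solid pointers that enter this path.
  - Make the pointer of $r$ solid and mark the union. This is a *join at $w$*. It is *plain* if $C'$ was unmarked.
  - If the union has more than $4K$ nodes, *split* it, by making one pointer non-solid, into two bundles of between $K$ and $4K$ nodes.

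The split is always possible. The union has $N$ nodes, where $4K<N<5K$. Take the deepest node whose subtree has more than $N/2$ nodes. The larger of the at most two subtrees directly below it has between $(N-1)/4$ and $N/2$ nodes. Split off that subtree.

### 4.2 Working of LA

Take $K=64$, so that $g=29$, and consider a round at level $42$, so that $j=13$. Let $p,q,t$ be idle nodes of floor $0$, of which only $p$ has a key, and let that key be near. Suppose the edges out of $p$ and $q$ are $p\to q$ of weight $3$, $q\to p$ of weight $5$, and $q\to t$ of weight $2^{20}$.

| Pass | Threshold | Cluster formed | Edge $q\to t$ | New floors of $p,q$ |
|---|---|---|---|---|
| 1 | 8 | $\{p,q\}$ | useless | 8 |
| 2 | 12 | $\{p,q\}$ | useless | 12 |
| 3 | 13 | $\{p,q\}$ | useless | 13 |

After the third pass the key of $p$ becomes solo. It descends $g$ more levels, to an interval of length $2^{13}$, and is never located more accurately.

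If $q\to t$ had weight $2^{10}$, the second pass would follow it. The bundle would then grow through $t$. If it reached $K$ nodes, it would descend to the next level as a single item.

### 4.3 Analysis of LA

Lemmas 4.1 to 4.4 are proved together, by induction on the steps of the algorithm. Each proof may assume the conditions of Section 3 and the conclusions of all four lemmas for earlier steps. The top interval being processed is $[A,B)$.

**Lemma 4.1.** Let $v$ be unclosed with $d(v)<B$. There is an unclosed node $y$ whose key equals $d(y)\le d(v)$ and which has the following property. If this key is queued in an interval whose right end exceeds $d(v)$, then $y\preceq v$.

*Proof.* Consider an unclosed node $z$ with $d(z)<B$ that does not have the key $d(z)$. We claim that some unclosed node $x$ has an edge to $z$ of weight $d(z)-d(x)$.

If $z$ is an OR node, take a child attaining the minimum in (1). It is unclosed, since otherwise it would have offered $d(z)$. If $z$ is an AND node, one child has value below $A$ and is closed. The other child is unclosed for the same reason, and we take that one.

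Follow such edges backwards from $v$. By (N2) and (N3) no node repeats, so we reach an unclosed node $y$ with key $d(y)$.

Under the stated hypothesis, (T) shows that the path from $y$ to $v$ has total weight less than $2^{\varphi(y)}$. Applying (F) to its edges in order gives $y\preceq v$. □

**Lemma 4.2.** Let $I=[a,b)$ have level $i$.

1. Each node $v$ closed in step V5 for $I$ receives the value $d(v)$.
2. During the round of $I$, every unclosed node with $d<a$ has floor greater than $i$.
3. When $I$ is completed, every unclosed node with $d<b$ has floor greater than $i$. If $I$ is a top interval, there is no such node.

*Proof.* For (1), take $y$ from Lemma 4.1. Its key is less than $b$. By (T) it is queued at a level of at least $i$, and so $y\preceq v$. Thus $y$ is in the queue of $I$. The choice of $v$ gives $\mathrm{key}(v)\le\mathrm{key}(y)=d(y)\le d(v)$. Keys are upper bounds on $d$, so equality holds.

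For (2) and (3), apply Lemma 4.1 to the node in question. By (T), the key of $y$ must be queued in a current interval of level greater than $i$. That interval contains $I$, so the node has floor at least $\varphi(y)>i$. If $I$ is a top interval, no such current interval exists. □

**Lemma 4.3.** In the round of $I$, marked bundles contain only active nodes that are not stale. Moreover, each of the following nodes belongs to $U_I$ and is closed before $I$ is completed:

- a node that is activated or lies in a marked bundle;
- the head of a pointer that is cut or created;
- a member of the cluster of the root of a marked bundle that has a near key and fewer than $K$ nodes.

*Proof.* By (C3), thresholds do not increase along pointers. So a bundle marked in L2 has no stale node, and neither does the path retained in a plain join. This proves the first claim.

Consider any listed node at the moment it first qualifies. It is reached from a non-stale node with a near key by at most $5K$ pointers, followed by at most $K^2$ edges of weight below $2^j$. For a cut in L2(b), that node is $y$. For the nodes arising in L3, it is the holder of a near key of $C$. By (C3), the value of the listed node is less than
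$$b-\eta_i+5K^22^j+K^22^j<b.$$

Its floor is less than $j$, so its value is at least $a$ by Lemma 4.2(2). Rounds inside $I$ raise floors to at most $j$. The node is therefore closed before $I$ is completed, by Lemma 4.2(3). □

It follows that the successive activations of a node occur in nested intervals, with non-increasing bounds $j$. It also follows that, between top intervals, every unclosed node is idle and has its initial floor and stamp.

**Lemma 4.4.** Conditions (F), (C1)–(C4) and (T) are preserved.

*Proof.* **(F).** It holds at the start of each top interval, by (N2), (N3) and the choice of initial stamps. Only exhaustion changes floors or stamps. It moves the members up in the order $\preceq$, so edges entering the cluster still satisfy (F). By (C4), every edge out of a member is useless. Since the new stamp is the largest, these edges satisfy (F) too.

**(C3).** Consider a pointer $r\to w$ created in L3(a). The cluster of $r$ is not big, so (C1) gives $d(w)\le d(r)+K2^{\theta(r)}$.

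Both $r$ and $w$ lie in $U_I$, so they were activated with bounds of at least $j$. Both now have thresholds of at most $j$. By (P), $\theta(r)$ is a prefix of $j$, and $\theta(w)$ is the least prefix of $j$ exceeding $\varphi(w)$. The edge was not useless, so $\varphi(w)<\theta(r)$. Hence $\theta(w)\le\theta(r)$.

Thresholds stay fixed until dissolution, which deletes the pointers concerned.

**(C1) and (C2).** In L3(b), all clusters on the cycle have the same threshold, by (C3). The cycle passes through their tops, so none is big, and there are fewer than $K$ of them. Their union is strongly connected by edges of weight below $2^\theta$. Once the pointer of $r$ is deleted, the pointers of all members lead to $r$. No step gives a pointer to the top of a big cluster.

**(C4).** A useless edge stays useless until the cluster is dissolved. In L3(b), the edges represented by pointers of the cycle become useless. When the top of a surviving cluster loses its pointer through a dissolution, the edge returns to the list.

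**(T).** Exhaustion raises floors from below $j$ to at most $j$. This affects no queued key, and all other keys lie in intervals of level at least $i$.

After the round, every bundled key in $I$ belongs to a marked bundle, so its node has floor below $j$. Step V3 removes the solo keys of floor $i$. Hence V4 preserves (T), and at level $0$ no key remains in the bucket.

Finally, let a node $v$ closed in V5 make an offer $t\ge a$ to $z$.

- If $\varphi(z)\ge i$, then $t$ is either queued or lies to the right of the current interval of level $\varphi(z)$. The pending intervals there have level at least $\varphi(z)$.
- If $\varphi(z)<i$, then $t\ge b$. This follows from (F) if the offer is made along an edge, and from $t\ge B$ otherwise. All pending intervals have level at least $i$. □

Every round terminates, by the counts in Section 4.4. Lemma 4.2 therefore gives the following theorem.

**Theorem 4.1.** For every choice of the random bits, LA closes every node with $d(v)<2^K$, and every closed node receives its correct value.

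### 4.4 Complexity Analysis of LA

A *life* of a node lasts from an activation to the next dissolution of its cluster.

**Lemma 4.5.** The expected number of lives of a node is at most $2R$.

*Proof.* Let $\nu(\theta)$ be the number of trailing zero bits of $\theta$, so $0\le\nu(\theta)<R$. Consider two consecutive lives of a node $z$. Let their thresholds be $\theta,\theta'$ and their activation bounds be $j\ge j'$.

*Case I: the first life ends by exhaustion.* The floor becomes $\theta$, so
$$\theta<\theta'\le j'\le j<\theta+2^{\nu(\theta)}.$$
Hence $\nu(\theta')<\nu(\theta)$.

*Case II: it ends otherwise, and $j'<\theta$.* The floor is unchanged. By the minimality of $\theta$, it is at least $\theta-2^{\nu(\theta)}$. Thus $\theta-2^{\nu(\theta)}<\theta'<\theta$, and again $\nu(\theta')<\nu(\theta)$.

*Case III: it ends otherwise, and $j'\ge\theta$.* The cluster was dissolved because it was stale, or because a member was closed. In either situation there was a current interval $I_1$, of level below $\theta+g$, and a member $y$ with $d(y)$ less than the right end of $I_1$.

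The next life begins in a later round, for an interval $[a',b')$ of level $j'+g$. This level is higher than that of $I_1$, so the interval lies to the right of $I_1$. By Lemma 4.3 and (C1),
$$a'\le d(z)\le d(y)+K^22^\theta<a'+K^22^{j'}.$$
Thus $d(z)$ is exposed.

A node whose value is not exposed therefore has at most $R$ lives.

Now take any node. A life that begins and ends in the same round ends by exhaustion, so at most $R$ lives begin in one round. The node is activated in at most $K$ rounds, by Lemma 4.3. It therefore has at most $KR$ lives, and Lemma 3.1 finishes the proof. □

**Definition 4.1.** An *event* is any of the following:

- a key is created, removed or changes its mode;
- a life begins or ends;
- an edge enters or leaves a list;
- a pointer is created or deleted.

Cuts, joins and splits are not events. Let $E$ be the number of events.

There are $O(n)$ keys. An edge enters a list only when a life of its tail begins or a life of its head ends. Each pointer uses up one list entry. Lemma 4.5 thus gives
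$$\mathbb E[E]=O(nR).\tag{2}$$

A bundle is *due* in the round of $I$ if it is in the bucket of $I$ when the round starts. Let $D$ be the number of due bundles, summed over all rounds.

**Lemma 4.6.** $D=O(E+n)$.

*Proof.* At the end of the round of $I$, a bundle with a key in $I$ is marked and has a near key. Since L3 does not apply, it has at least $K$ nodes or its root is the top of a big cluster. By Lemma 4.3 there are at most $2|U_I|/K$ such bundles. Over all rounds this gives at most $2n$.

Say that a bundle is *changed* when any of the following happens:

- it is formed or altered;
- an event involves one of its nodes, their keys or their outgoing pointers;
- a round ends with the bundle marked.

A due bundle is always changed in its round. We may therefore charge each due bundle to its last previous change, and no change of a bundle is charged twice. Each event changes $O(1)$ bundles.

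Suppose the last change was not an event. Then, in the round of some interval $I'$, the bundle was cut off or ended up marked.

Suppose its key lay to the right of $I'$. Then $I'$ was completed before the bundle became due. By Lemma 4.3, one of its nodes, or the head of its root's pointer, was closed in the meantime. That would be a later change, which is impossible.

So its key lay in $I'$. A bundle that is cut off has no near key, so step L1 would have changed it. The bundle must therefore have ended the round marked, and it is among the $2n$ counted above. □

It remains to bound the work of rearranging the bundles.

**Lemma 4.7.** There are $O(E+n)$ markings in L2, non-plain joins and splits. There are $O(R(E+n))$ plain joins and cuts.

*Proof.* **Step 1: markings, non-plain joins and splits.** Unmarked bundles with near keys are due or are produced by events. A cut does not increase their number, and a marking decreases it. So there are $O(D+E)$ markings.

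Next, count the marked bundles with fewer than $K$ nodes. This count starts each round at zero. It rises only through markings and events, by $O(1)$ each time. It falls at every non-plain join and at every join followed by a split. Both kinds therefore number $O(D+E)$.

Call a maximal run of consecutive plain joins by one bundle a *climb*. A plain join makes neither L1 nor L2 applicable. So a climb ends with an event, with a non-plain join, or with the bundle ceasing to satisfy the condition of L3. The number of bundles satisfying that condition also rises only through markings and events. Hence there are $O(D+E)$ climbs.

**Step 2: preferred pointers.** After a plain join at $w$, call the pointer just joined *preferred*. It remains so until it is deleted or used for a split, or there is another join at $w$, or $w$ receives a new key.

We claim that a preferred pointer is solid. Immediately after the join it is the only solid pointer into $w$. Also, $w$ has no bundled key below the right end of the interval, because neither L1 nor L2 was applicable. Every later round in the lifetime of the pointer lies inside that interval, by Lemma 4.3.

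Cutting the pointer would require a near key at $w$, a second solid pointer into $w$, or a join at $w$. Each of these needs a new key at $w$ or another join at $w$. This proves the claim. In particular, a join never uses a preferred pointer.

**Step 3: an auxiliary forest.** The following construction is used only in the analysis. A pointer is *severed*, permanently, when a round begins for an interval $I$ such that $U_I$ contains exactly one of its ends.

In the round of $I$, a pointer with both ends in $U_I$ is unsevered. Indeed, each interval visited earlier contains $I$ or is disjoint from it.

From each cycle of unsevered pointers *suspend* one pointer, for as long as that cycle exists. The other unsevered pointers form a forest $F$. Each creation, deletion or severing of a pointer makes at most two insertions or deletions in $F$. So $F$ undergoes $O(E)$ updates.

Let $\sigma(w)$ be the number of nodes that reach $w$ in $F$, including $w$. The *grade* of $w$ is $\min(R,\lfloor\log\s(w)\rfloor)$. A pointer of $F$ is *flat* if its ends have equal grades. A *junction* is a node entered by two flat pointers; such a node must have grade $R$.

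Let $\Phi$ count the nodes that are entered by exactly one flat pointer and for which that pointer is not preferred.

An update of $F$ changes sizes only on the path from the head of the updated pointer to its root in $F$. Consider a later node $x$ of this path, and suppose the path pointer into $x$ is flat both before and after the update. Then the set of flat pointers into $x$ is unchanged:

- If $x$ has grade $R$ both times, the other pointer into $x$ keeps its status.
- Otherwise the tail of that other pointer has size below $2^R$. It is not flat when $x$ has grade $R$, and at lower grades the flat pointer is unique.

A path in $F$ has at most $R$ non-flat pointers. An update therefore raises $\Phi$ by at most $2R+1$.

A deletion creates no junction. An insertion creates at most one, because a new junction and all nodes after it on the path already had grade $R$.

**Step 4: counting plain joins.** There are three cases.

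*The join is at a junction.* At the start of the round of $I$, every tree of $F$ that meets $U_I$ lies inside $U_I$. Such trees contain at most $|U_I|/K$ junctions, since the minimal subtrees of grade $R$ are disjoint and have at least $K$ nodes each.

After a plain join at $w$, the node $w$ stays marked until the round ends or its life ends. In the latter case it loses all its pointers. Each of these joins can thus be charged to a distinct junction present at the start of a round, or to the creation of a junction. There are $O(n+E)$ of them.

*The join is not at a junction, and uses a non-flat or suspended pointer.* During a climb, $F$ is fixed, and the joined pointers lie on a simple path of unsevered pointers. At most one pointer on this path is suspended, and grades do not decrease along the others. So a climb contains at most $2R+1$ such joins.

*The join uses the only flat pointer into its head.* By Step 2, this lowers $\Phi$ by one. Now $\Phi$ starts at zero and is never negative. It rises by at most $2R+1$ at an update of $F$, and by at most one at any other join, at a split or at a new key.

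In all there are $O(R(D+E+n))$ plain joins. Each cut undoes a join, so the same bound holds for cuts. Lemma 4.6 completes the proof. □

**Lemma 4.8.** A run of LA takes expected time $O(nR^3+n\log\log(nK)+K)$.

*Proof.* **Bundles.** Store each bundle as its parenthesis sequence in a balanced search tree [Henzinger and King 1999; Navarro and Sadakane 2014]. Maintain the usual counts and minimum prefix sums, the least bundled key, and the largest key and threshold among leaves. A leaf without a bundled key counts as having key $\infty$.

A bundle has $O(K)$ nodes. The following operations therefore take $O(R)$ time:

- linking, cutting and finding the root;
- subtree sizes and subtree minima;
- lowest common ancestors and level ancestors;
- searches in preorder by position or by key.

In L2(b), find the nearest holders of near keys before and after the chosen leaf in preorder. The node $w$ is the deeper of their lowest common ancestors with that leaf. Each cut in L3(c) is found by one lowest-common-ancestor query.

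For a split, the deepest subtree with more than $N/2$ nodes contains the middle node in preorder. Binary search among the ancestors of that node finds it in $O(R^2)$ time.

Clusters are united by relabelling the smaller one, which costs $O(R)$ per life.

**Buckets.** There are $O(K)$ pending intervals. They are kept in order on an array-based stack, so a bucket is found in $O(R)$ comparisons.

Thus each event, marking, join and cut costs $O(R)$ amortized time, and each split costs $O(R^2)$. By (2) and Lemma 4.7, the expected total is $O(nR^3)$.

**Solo keys.** A key made solo in L2(a) descends at most $g$ levels. A key made solo in L1 is exposed, and descends at most $K$ levels. By Lemma 4.2(1), every key is one of $O(n)$ numbers that do not depend on the random bits. Lemma 3.1 bounds the expected total descent by $O(nR)$.

The other work in V1 and V4 is proportional to the number of bucket entries, plus $O(K)$.

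**Queues.** A queue is a plain list until step V5. It is then organized by a van Emde Boas tree on stamps [van Emde Boas 1977], with a binary heap for each stamp. Fewer than $K$ nodes share a stamp, and there are $O(nKR)$ stamps.

Only one queue is in step V5 at a time. A single tree therefore suffices, enlarged by doubling as stamps are issued. Each key costs $O(R+\log\log(nK))$.

Computing the powers of two and the top intervals takes $O(K)$ additions. A test $x<b-\eta_i$ is performed as $x+\eta_i<b$, so no subtraction is needed. □

**Theorem 4.2.** Let $G$ be an explicitly given AND/OR graph, possibly cyclic, with $m$ arcs of positive real cost, the least being $\delta$. Suppose $s$ is solvable, and put $\rho=h^*(s)/\delta$ under the sum-cost criterion. In the comparison-addition model, a randomized algorithm that is always correct finds $h^*(s)$ and a minimal-cost solution graph in expected time
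$$O\big(m(\log\log(m+\rho))^3\big).$$
If $\rho$ is instead the largest finite value of $h^*/\delta$, all values $h^*(v)$ are found within the same bound.

*Proof.* Find the solvable nodes and construct the normal form. Start with the least power of two $K\ge\max(4,\log m)$. Run LA, and square $K$ after each run that leaves a required solvable node unclosed. If $K$ exceeds $m$, use the best-first algorithm with a heap instead. That takes $O(m\log m)=O(mR)$ time.

By Theorem 4.1, a run fails to close a required node only if $\rho\ge2^K$. Every value of $R$ used is therefore $O(\log\log(m+\rho))$. These values double from one run to the next, so Lemma 4.8 gives the stated total.

For each OR node, record the child whose offer gave its final value. Take the recorded arcs together with all arcs of AND nodes. Along these arcs $d$ does not increase from parent to child, and it strictly decreases on arcs of positive cost. By (N2) they form no cycle. The part below $s$ is therefore a solution graph of cost $d(s)$, and contracting the added nodes gives one in $G$. □

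**Corollary 4.1.** Consider a directed graph with $m$ arcs, no isolated nodes and non-negative real weights, not all zero. Let $r$ be the ratio of the largest weight to the least positive one. In the comparison-addition model, all distances from a given source can be found, without error, in expected time $O(m(\log\log(m+r))^3)$.

*Proof.* Contract the strong components of the zero-weight arcs, and delete the arcs into the source. Reverse all arcs. Make the source a terminal leaf and every other node an OR node. The resulting normal form satisfies (N1)–(N3), and the distances satisfy (1). These are the only properties of $d$ used above. Finally, $\rho\le mr$. □

## 5 Summary and Future Work

For costs of quasi-polynomial range, an AND/OR graph with cycles can be solved within a factor $O((\log\log m)^3)$ of the time needed for an acyclic one, in expectation. No best-first algorithm can match this. The result also gives a faster algorithm for directed shortest paths in the same range. LA has not been implemented, and we make no claim about its speed in practice.

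Three questions remain open.

1. **Dependence on $\rho$.** Sum-costs can be exponential in $m$, and then LA gives no improvement. Can this dependence be removed?
2. **Randomness.** It is used only to keep costs away from the endpoints of intervals. Can the endpoints be chosen deterministically?
3. **The max-cost criterion.** Definition 3.3 relies on addition at AND nodes. Does the bound also hold when AND nodes take a maximum?

## References

- R. K. Ahuja, K. Mehlhorn, J. B. Orlin and R. E. Tarjan (1990). Faster algorithms for the shortest path problem. *J. ACM* 37.
- arXiv:2612.50160. Breaking the sorting barrier for shortest hyperpaths. Preprint.
- P. P. Chakrabarti (1994). Algorithms for searching explicit AND/OR graphs and their applications to problem reduction search. *Artificial Intelligence* 65.
- E. W. Dijkstra (1959). A note on two problems in connexion with graphs. *Numerische Mathematik* 1.
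- Y. Dinitz (1978). Economical algorithms for finding shortest paths in a network. In *Transportation Modeling Systems*.
- R. Duan, J. Mao, X. Mao, X. Shu and L. Yin (2025). Breaking the sorting barrier for directed single-source shortest paths. *STOC*.
- R. Duan, X. Mao, X. Shu and L. Yin (2026). A faster directed single-source shortest path algorithm. arXiv:2602.07868.
- M. L. Fredman and R. E. Tarjan (1987). Fibonacci heaps and their uses in improved network optimization algorithms. *J. ACM* 34.
- H. N. Gabow (2000). Path-based depth-first search for strong and biconnected components. *Information Processing Letters* 74.
- V. Grishin and A. L. Zabokritskiy (2026). Improved bounds for directed SSSP in sparse and intermediate-density graphs. arXiv:2611.26453.
- T. Hagerup (2000). Improved shortest paths on the word RAM. *ICALP*.
- M. R. Henzinger and V. King (1999). Randomized fully dynamic graph algorithms with polylogarithmic time per operation. *J. ACM* 46.
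- P. Jiménez and C. Torras (2000). An efficient algorithm for searching implicit AND/OR graphs with cycles. *Artificial Intelligence* 124.
- A. Kadria and L. Roditty (2026). A faster undirected single-source shortest path algorithm. arXiv:2609.15247.
- D. E. Knuth (1977). A generalization of Dijkstra's algorithm. *Information Processing Letters* 6.
- A. Mahanti, S. Ghose and S. K. Sadhukhan (2003). A framework for searching AND/OR graphs with cycles. arXiv:cs/0305001.
- A. Martelli and U. Montanari (1973). Additive AND/OR graphs. *IJCAI*.
- G. Navarro and K. Sadakane (2014). Fully functional static and dynamic succinct trees. *ACM Transactions on Algorithms* 10.
- S. Pettie and V. Ramachandran (2005). A shortest path algorithm for real-weighted undirected graphs. *SIAM J. Computing* 34.
- D. D. Sleator and R. E. Tarjan (1983). A data structure for dynamic trees. *J. Computer and System Sciences* 26.
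- R. E. Tarjan (1983). An improved algorithm for hierarchical clustering using strong components. *Information Processing Letters* 17.
- M. Thorup (1999). Undirected single-source shortest paths with positive integer weights in linear time. *J. ACM* 46.
- M. Thorup (2004). Integer priority queues with decrease key in constant time and the single source shortest paths problem. *J. Computer and System Sciences* 69.
- P. van Emde Boas (1977). Preserving order in a forest in less than logarithmic time and linear space. *Information Processing Letters* 6.
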